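# A SHORT PROOF OF NOTAY'S BOUND FOR INEXACT RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one step of inexact Rayleigh quotient iteration (RQI) for a Hermitian pencil $A-\lambda B$ with $B$ positive definite, started from a Rayleigh quotient that lies strictly between the smallest eigenvalue and the midpoint of the two smallest. Notay obtained a sharp convergence factor for such a step when his measure of the relative error is at most one. We give a short, self-contained proof of this bound. All vectors are measured with the negative and positive parts of the shifted matrix, and the effect of the error is then controlled by one application of the Cauchy–Schwarz inequality.

We also prove that the bound is attained in the plane of the first two eigenvectors. For real coefficients, we recover Notay's assertion that one of the two signs of the error gives equality. For complex coefficients, an example shows that a sign is not enough, and we prove the assertion with a unimodular factor in its place.

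**Key words.** eigenvalue, Rayleigh quotient, inexact solves, indefinite inner product, Jacobi–Davidson

**AMS subject classifications.** 65F15, 65F10

## 1. Introduction.

We are interested in approximating the lowest eigenpair of a Hermitian pencil $A-\lambda B$, where $B$ is positive definite.

Each step of Rayleigh quotient iteration (RQI) involves a linear system with matrix $A-\theta B$, where $\theta$ is the current Rayleigh quotient. In large problems this system is solved only approximately. Notay [8, Theorem 3.2] determined the worst possible effect of the resulting error. If $\lambda_1<\theta<(\lambda_1+\lambda_2)/2$ and a suitably defined relative error $\gamma$ is at most one, then one step multiplies the ratio $\beta=(\theta-\lambda_1)/(\lambda_2-\theta)$ by at most

$$\sigma^2=\left(\frac{\beta+\gamma}{1+\beta\gamma}\right)^2 .$$

The proof in [8], which is the only one known to us, builds on two earlier results. One is Knyazev's sharp estimate for the exact step [4, Theorem 2.3.1]. The other, generalized from [7, Lemma 3.1], is a sharp lower bound for $A-\theta B$ on the $B$-orthogonal complement of the current vector. They are combined by splitting the new vector with a projector and converting $B$-norms into energy norms, and $\sigma$ emerges from a further computation with rational expressions. For the related method of preconditioned inverse iteration, simplified proofs of the sharp bound are given in [1, 5], and a short proof of a weaker bound in [9]. These works treat the unshifted, positive definite matrix. For an analysis of inexact RQI in terms of inner residual norms, see, e.g., [3].

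The proof given here needs neither of the two earlier results. We keep from [8] two identities for the quadratic form of $A-\theta B$, namely (3.3) and (3.7) below. The difference is that we also measure the distance to the eigenvector with this form, so that no norms have to be converted when the error is added. The factor $\sigma$ is then read off from

$$(1+\beta\gamma)^2-(\beta+\gamma)^2=(1-\beta^2)(1-\gamma^2). \tag{1.1}$$

We use only the expansion in eigenvectors and the Cauchy–Schwarz inequality. The argument also gives the sharpness assertion of [8], which needs a small correction for complex vectors.

Section 2 introduces two seminorms and applies them to the exact step. Section 3 contains the theorem and its proof. Section 4 translates the result to the Jacobi–Davidson (JD) method.

**Notation.** The matrices $A$ and $B$ are Hermitian of order $n\ge2$, with $B$ positive definite, and $(\mathbf v,\mathbf w)=\mathbf w^*\mathbf v$. The pencil has eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$, and $\mathbf u_1,\dots,\mathbf u_n$ is any corresponding $B$-orthonormal basis of eigenvectors. We write $c_i(\mathbf v)=(\mathbf v,B\mathbf u_i)$ for the coordinates of $\mathbf v$ in this basis, and $\rho(\mathbf v)=(\mathbf v,A\mathbf v)/(\mathbf v,B\mathbf v)$ for the Rayleigh quotient.

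## 2. Convergence of exact RQI.

Fix a nonzero vector $\mathbf u$ whose Rayleigh quotient $\theta=\rho(\mathbf u)$ satisfies

$$\lambda_1<\theta<\frac{\lambda_1+\lambda_2}{2},\qquad\text{so that}\qquad \beta=\frac{\theta-\lambda_1}{\lambda_2-\theta}\in(0,1). \tag{2.1}$$

The exact step produces

$$\hat{\mathbf u}=(A-\theta B)^{-1}B\mathbf u. \tag{2.2}$$

(The condition $\theta>\lambda_1$ only ensures that this inverse exists. If $\theta=\lambda_1$, then $\mathbf u$ is already an eigenvector.)

The Hermitian form

$$[\mathbf v,\mathbf w]=(\mathbf v,(A-\theta B)\mathbf w)=\sum_{i=1}^n(\lambda_i-\theta)\,c_i(\mathbf v)\,\overline{c_i(\mathbf w)}$$

has one negative coefficient and $n-1$ positive ones. Thus $[\mathbf v,\mathbf v]=|\mathbf v|_+^2-|\mathbf v|_-^2$, with the seminorms given by

$$|\mathbf v|_-^2=(\theta-\lambda_1)\,|c_1(\mathbf v)|^2,\qquad |\mathbf v|_+^2=\sum_{i\ge2}(\lambda_i-\theta)\,|c_i(\mathbf v)|^2 .$$

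They vanish together only for $\mathbf v=\mathbf 0$. The quotient $|\mathbf v|_+/|\mathbf v|_-$ will measure how far the direction of $\mathbf v$ is from that of $\mathbf u_1$.

Since $[\mathbf u,\mathbf u]=0$, we have $|\mathbf u|_+=|\mathbf u|_->0$. The step (2.2) divides the $i$th coordinate by $\lambda_i-\theta$. Hence $|\hat{\mathbf u}|_-=|\mathbf u|_-/(\theta-\lambda_1)$ and $|\hat{\mathbf u}|_+\le|\mathbf u|_+/(\lambda_2-\theta)$, that is,

$$s:=\frac{|\hat{\mathbf u}|_+}{|\hat{\mathbf u}|_-}\le\beta,\qquad\text{with equality if }\mathbf u\in\operatorname{span}\{\mathbf u_1,\mathbf u_2\}. \tag{2.3}$$

A termwise comparison turns such an estimate into one for the Rayleigh quotient.

**LEMMA 2.1.** *Assume (2.1). If $\mathbf v\neq\mathbf 0$ and $[\mathbf v,\mathbf v]\le0$, then $|\mathbf v|_->0$ and*

$$\frac{\rho(\mathbf v)-\lambda_1}{\lambda_2-\rho(\mathbf v)}\le\beta\,\frac{|\mathbf v|_+^2}{|\mathbf v|_-^2}. \tag{2.4}$$

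*If $\mathbf v\in\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$ and $|\mathbf v|_->0$, then (2.4) holds with equality, whatever the sign of $[\mathbf v,\mathbf v]$.*

*Proof.* Write $\rho=\rho(\mathbf v)$ and $c_i=c_i(\mathbf v)$. The hypothesis gives $|\mathbf v|_->0$ and $\rho\le\theta$. Over $i\geq2$, the ratio $\frac{\lambda_i-\rho}{\lambda_i-\theta}=1+\frac{\theta-\rho}{\lambda_i-\theta}$ is therefore largest at $i=2$. As $\sum_i(\lambda_i-\rho)|c_i|^2=0$, we get

$$\frac{\rho-\lambda_1}{\theta-\lambda_1}\,|\mathbf v|_-^2=\sum_{i\ge2}(\lambda_i-\rho)|c_i|^2\le\frac{\lambda_2-\rho}{\lambda_2-\theta}\,|\mathbf v|_+^2,$$

which is (2.4). In $\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$, both sides of (2.4) equal $|c_2/c_1|^2$. $\square$

For $\mathbf v=\hat{\mathbf u}$, the right-hand side of (2.4) is at most $\beta^3$ by (2.3). This is Knyazev's estimate in the form [8, (2.7)], which we shall not need. The ratio on the left of (2.4) is used as an error measure in [4, section 1.1], together with a quantity analogous to $|\mathbf v|_+/|\mathbf v|_-$ in which the shift is $\lambda_1$ rather than $\theta$.

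## 3. Convergence of inexact RQI.

By (2.2),

$$[\mathbf v,\hat{\mathbf u}]=(\mathbf v,B\mathbf u)\qquad\text{for all }\mathbf v. \tag{3.1}$$

Orthogonality to $B\mathbf u$ is thus the same as orthogonality to $\hat{\mathbf u}$ for the form $[\cdot,\cdot]$. This gives the key estimate.

**LEMMA 3.1.** *Assume (2.1). If $(\mathbf y,B\mathbf u)=0$, then*

$$|\mathbf y|_-\le s\,|\mathbf y|_+\qquad\text{and}\qquad[\mathbf y,\mathbf y]\ge(1-s^2)\,|\mathbf y|_+^2. \tag{3.2}$$

*Both are equalities if, in addition, $\mathbf u,\mathbf y\in\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$.*

*Proof.* From $[\mathbf y,\hat{\mathbf u}]=0$ and the Cauchy–Schwarz inequality,

$$|\mathbf y|_-\,|\hat{\mathbf u}|_-=\Big|\sum_{i\ge2}(\lambda_i-\theta)\,c_i(\mathbf y)\,\overline{c_i(\hat{\mathbf u})}\Big|\le|\mathbf y|_+\,|\hat{\mathbf u}|_+ ,$$

with equality if all coordinates with $i\ge3$ vanish. This is the first inequality. The second follows from $[\mathbf y,\mathbf y]=|\mathbf y|_+^2-|\mathbf y|_-^2$. $\square$

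Since $s<1$, the lemma shows that $\|\mathbf y\|_{A-\theta B}=[\mathbf y,\mathbf y]^{1/2}$ is a norm on $(B\mathbf u)^\perp$. This subspace contains

$$\mathbf d=\hat{\mathbf u}-\kappa\,\mathbf u,\qquad\text{where}\quad\kappa=\frac{(\hat{\mathbf u},B\mathbf u)}{(\mathbf u,B\mathbf u)}\in\mathbb R .$$

By (3.1) and $[\mathbf u,\mathbf u]=0$,

$$[\mathbf d,\mathbf d]=[\hat{\mathbf u},\hat{\mathbf u}]-2\kappa\,(\mathbf u,B\mathbf u)=-[\hat{\mathbf u},\hat{\mathbf u}]=(1-s^2)\,|\hat{\mathbf u}|_-^2>0. \tag{3.3}$$

In particular, $(\hat{\mathbf u},B\mathbf u)=[\hat{\mathbf u},\hat{\mathbf u}]\ne0$.

Now let $\tilde{\mathbf u}$ be an approximation to $\hat{\mathbf u}$ with $(\tilde{\mathbf u},B\mathbf u)\neq0$. Notay's relative error is

$$\gamma=\frac{\left\|\hat{\mathbf u}-\frac{(\hat{\mathbf u},B\mathbf u)}{(\tilde{\mathbf u},B\mathbf u)}\,\tilde{\mathbf u}\right\|_{A-\theta B}}{\left\|\hat{\mathbf u}-\frac{(\hat{\mathbf u},B\mathbf u)}{(\mathbf u,B\mathbf u)}\,\mathbf u\right\|_{A-\theta B}}. \tag{3.4}$$

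The denominator, $\|\mathbf d\|_{A-\theta B}$, is the value of the numerator at $\tilde{\mathbf u}=\mathbf u$.

**THEOREM 3.2** (Notay [8], with the complex case of (ii) amended). *Let $A,B$ be Hermitian with $B$ positive definite, let $\theta=\rho(\mathbf u)$ satisfy (2.1), and define $\hat{\mathbf u}$ by (2.2).*

(i) *If $(\tilde{\mathbf u},B\mathbf u)\ne0$ and the number $\gamma$ in (3.4) is at most $1$, then $\tilde\theta=\rho(\tilde{\mathbf u})$ obeys*

$$\frac{\tilde\theta-\lambda_1}{\lambda_2-\tilde\theta}\le\sigma^2\,\frac{\theta-\lambda_1}{\lambda_2-\theta},\qquad \sigma=\frac{(\theta-\lambda_1)+\gamma(\lambda_2-\theta)}{(\lambda_2-\theta)+\gamma(\theta-\lambda_1)}=\frac{\beta+\gamma}{1+\beta\gamma}. \tag{3.5}$$

(ii) *If $\mathbf u,\mathbf x\in\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$ and $|(\mathbf x,B\mathbf u)|<|(\hat{\mathbf u},B\mathbf u)|$, then there is a scalar $\omega$ with $|\omega|=1$ such that $\tilde{\mathbf u}=\hat{\mathbf u}+\omega\mathbf x$ gives equality in (3.5), whether or not its $\gamma$ is at most $1$. If $\mathbf u$ and $\mathbf x$ are real combinations of $\mathbf u_1,\mathbf u_2$, one can take $\omega\in\{1,-1\}$.*

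*Proof.* (i) Rescaling $\mathbf u$ or $\tilde{\mathbf u}$ changes none of $\theta,\tilde\theta,s,\gamma$. We may thus assume that $|\hat{\mathbf u}|_-=1$ and that $\tilde{\mathbf u}=\hat{\mathbf u}+\mathbf y$ with $(\mathbf y,B\mathbf u)=0$. Then (3.3) and (3.4) say that $[\mathbf y,\mathbf y]=\gamma^2(1-s^2)$. Lemma 3.1 gives in turn

$$|\mathbf y|_+\le\gamma,\qquad|\mathbf y|_-\le s\gamma,\qquad|\tilde{\mathbf u}|_-\le1+|\mathbf y|_-\le1+s\gamma. \tag{3.6}$$

Since $[\mathbf y,\hat{\mathbf u}]=0$, we also have

$$[\tilde{\mathbf u},\tilde{\mathbf u}]=[\hat{\mathbf u},\hat{\mathbf u}]+[\mathbf y,\mathbf y]=-(1-s^2)(1-\gamma^2). \tag{3.7}$$

This is nonpositive, so Lemma 2.1 applies to $\tilde{\mathbf u}$. By (3.6), (3.7), $s\le\beta$, and (1.1),

$$1-\frac{|\tilde{\mathbf u}|_+^2}{|\tilde{\mathbf u}|_-^2}=\frac{(1-s^2)(1-\gamma^2)}{|\tilde{\mathbf u}|_-^2}\ \ge\ \frac{(1-\beta^2)(1-\gamma^2)}{(1+\beta\gamma)^2}=1-\sigma^2. \tag{3.8}$$

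Inserting this into (2.4) proves (3.5).

(ii) Scale $\mathbf u$ and $\mathbf x$ by a common positive factor so that $|\hat{\mathbf u}|_-=1$. Write $\mathbf x=\xi\hat{\mathbf u}+\mathbf z$ with $\xi=(\mathbf x,B\mathbf u)/(\hat{\mathbf u},B\mathbf u)$. Then $|\xi|<1$ and $(\mathbf z,B\mathbf u)=0$. For $|\omega|=1$,

$$\hat{\mathbf u}+\omega\mathbf x=(1+\omega\xi)(\hat{\mathbf u}+\mathbf y),\qquad\mathbf y=\frac{\mathbf z}{\bar\omega+\xi},$$

and the nonzero factor $1+\omega\xi$ may be dropped. As $\omega$ varies, $\bar\omega+\xi$ describes a circle with the origin in its interior, and so takes every argument. Hence we can choose $\omega$ such that $c_1(\mathbf y)/c_1(\hat{\mathbf u})$ is real and nonnegative. With real coefficients, one of $\omega=\pm1$ does this, because $\xi-1<0<\xi+1$.

For this choice, $|\hat{\mathbf u}+\mathbf y|_-=1+|\mathbf y|_-$. All vectors lie in $\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$, so $s=\beta$ and both lemmas hold with equality. The identity (3.7) is valid for every $\gamma$. Therefore (3.6), (3.8), and (3.5) are equalities. $\square$

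**The sign in the complex case.** In [8], assertion (ii) is stated with $\omega=\pm1$ and without a restriction to real coefficients. For complex $\mathbf x$ it can fail in that form. Take

$$A=\operatorname{diag}(1,6),\qquad B=I,\qquad\mathbf u=(2,1)^T,\qquad\mathbf x=\tfrac{\mathrm i}{4}\,(1,-2)^T .$$

Then $\theta=2$, $\beta=\frac14$, $\hat{\mathbf u}=(-2,\frac14)^T$, and $(\mathbf x,B\mathbf u)=0$. Since $[\mathbf x,\mathbf x]=\frac{15}{16}$ and $[\mathbf d,\mathbf d]=\frac{15}{4}$, every unimodular $\omega$ gives $\gamma=\frac12$ and $\sigma=\frac23$. The right-hand side of (3.5) is therefore $\frac19$. The left-hand side is $\frac1{13}$ for both $\hat{\mathbf u}+\mathbf x$ and $\hat{\mathbf u}-\mathbf x$. It equals $\frac19$ for $\hat{\mathbf u}+\mathrm i\mathbf x=(-\frac94,\frac34)^T$.

**Geometric meaning of the bound.** The following remark is not used in the proof, but it explains the form of $\sigma$. The lines on which $[\cdot,\cdot]$ is negative make up the classical projective model of real or complex hyperbolic space [2, 6]. Up to normalization, its distance $\delta$ is given by

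$$\cosh^2\delta(\mathbf v,\mathbf w)=\frac{|[\mathbf v,\mathbf w]|^2}{[\mathbf v,\mathbf v]\,[\mathbf w,\mathbf w]} .$$

Thus $|\mathbf v|_+/|\mathbf v|_-=\tanh\delta(\mathbf v,\mathbf u_1)$, and for $\gamma<1$, (3.7) says that $\gamma=\tanh\delta(\tilde{\mathbf u},\hat{\mathbf u})$. Since $\operatorname{artanh}\sigma=\operatorname{artanh}\beta+\operatorname{artanh}\gamma$, estimate (3.8) amounts to (2.3) combined with the triangle inequality for $\mathbf u_1,\hat{\mathbf u},\tilde{\mathbf u}$. Lemma 3.1 and (3.6)–(3.8) verify this classical inequality directly.

## 4. Convergence of the JD method.

We close by recalling from [8, section 4] how the theorem applies to the JD method, still under (2.1). With shift $\theta$, the exact JD correction is the vector $\hat{\mathbf t}\perp B\mathbf u$ for which $(A-\theta B)(\mathbf u+\hat{\mathbf t})$ is a multiple of $B\mathbf u$. This means that $\hat{\mathbf u}=\kappa(\mathbf u+\hat{\mathbf t})$ and $\mathbf d=\kappa\hat{\mathbf t}$.

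Let $\tilde{\mathbf t}\perp B\mathbf u$ be a computed correction, and put $\tilde{\mathbf u}=\mathbf u+\tilde{\mathbf t}$. The vector in the numerator of (3.4) is $\kappa(\hat{\mathbf t}-\tilde{\mathbf t})$, so

$$\gamma=\frac{\|\hat{\mathbf t}-\tilde{\mathbf t}\|_{A-\theta B}}{\|\hat{\mathbf t}\|_{A-\theta B}} .$$

Hence (3.5) holds whenever this relative energy error is at most one.

The proof of (ii) also exhibits a worst correction for each $\gamma\in[0,1]$. Take $\mathbf u\in\operatorname{span}\{\mathbf u_1,\mathbf u_2\}$ and $\tilde{\mathbf t}=(1+\gamma)\hat{\mathbf t}$, so that $\kappa\tilde{\mathbf u}=\hat{\mathbf u}+\gamma\mathbf d$. The number $\kappa$ is a weighted mean of the $1/(\lambda_i-\theta)$, and so $\kappa\ge-1/(\theta-\lambda_1)$. It follows that $c_1(\mathbf d)/c_1(\hat{\mathbf u})=1+\kappa(\theta-\lambda_1)\ge0$. Thus $\mathbf y=\gamma\mathbf d$ meets the condition used in the proof of (ii), and this correction gives equality in (3.5).

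## REFERENCES

[1] M. E. ARGENTATI, A. V. KNYAZEV, K. NEYMEYR, E. E. OVTCHINNIKOV, AND M. ZHOU, *Convergence theory for preconditioned eigenvalue solvers in a nutshell*, Found. Comput. Math., 17 (2017), pp. 713–727; arXiv:1412.5005.

[2] W. M. GOLDMAN, *Complex Hyperbolic Geometry*, Oxford University Press, Oxford, UK, 1999.

[3] Z. JIA, *On convergence of the inexact Rayleigh quotient iteration with MINRES*, arXiv:0906.2238, 2009.

[4] A. V. KNYAZEV, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, Dept. of Numerical Mathematics, USSR Academy of Sciences, Moscow, 1986 (in Russian); English translation, arXiv:2612.00465, 2026.

[5] A. V. KNYAZEV AND K. NEYMEYR, *Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 621–628.

[6] M. R. BRIDSON AND A. HAEFLIGER, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

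[7] Y. NOTAY, *Combination of Jacobi–Davidson and conjugate gradients for the partial symmetric eigenproblem*, Numer. Linear Algebra Appl., 9 (2002), pp. 21–44.

[8] Y. NOTAY, *Convergence analysis of inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 627–644.

[9] H. YSERENTANT, *A note on approximate inverse iteration*, arXiv:1611.04141, 2016.
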